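# THE LIMITS OF LIFTING CAUSAL EFFECT IDENTIFICATION TO PROCESS GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process graph of a structural vector autoregressive (SVAR) process records which components affect each other, but omits the lags. Reiter, Wahl, Gerhardus and Runge call a link rationally identifiable if one rational expression in the spectral density recovers its link function under every lag structure. They lift the latent factor half-trek criterion from static linear models to this setting. We show that static identifiability does not lift in general, and we measure the gap exactly on a family of acyclic graphs with $n$ confounded treatments and $m$ instruments. The treatment effects have a rational formula in the static model if and only if $m\ge1$. They have one when every link carries at least two lags if and only if $m>n/2$, and one for all lag structures at once if and only if $m\ge n$. The lifted half-trek criterion attains the last bound, so it cannot be improved on this family. For $m=1$, even $n$ and unknown lags, the effects can fail to be determined at all: on an open set of parameters, $\binom n{n/2}$ stable SVAR processes share the same observed law and disagree on the signs of the effects.

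***Keywords***: Causal inference; SVAR processes; spectral density; identifiability; instrumental variables

## 1. Introduction

When a treatment and an outcome have a hidden common cause, their covariance alone does not reveal the causal effect. Other observed variables may supply the missing information, and the causal graph decides whether they do. For linear structural causal models (SCMs) with independent observations, which we call *static*, this question has a rich algebraic theory. It includes the half-trek criterion [4], its latent factor version (LF-HTC) [3] and an extension of the latter [8]. There are also symbolic algorithms [9] and complete criteria for tree-shaped graphs [16, 6, 15].

For time series, identification can draw on knowledge of the lags [7], but such knowledge is often unavailable. Reiter, Wahl, Gerhardus and Runge [14], building on [13], therefore work with the finite process graph. They ask for a rational expression in the spectrum that returns a causal effect whatever the lags are. They prove that the LF-HTC provides such expressions on acyclic process graphs. The framework has since been extended to periodic processes with incomplete observations [12].

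Since trek separation and $d$-separation lift as well [14], one may hope for a general principle: every effect that is rationally identifiable in the static model is rationally identifiable on the process graph. This would be the best possible improvement of the identification theorem in [14], because the converse holds by definition. In this paper we refute the principle. We know of no earlier example that separates the two notions.

Section 2 fixes the terminology. In Section 3, we characterise rational identifiability through a complex-valued SCM and derive a new necessary condition. This gives a tree-shaped counterexample with six observed processes, so the complete criteria of [16, 6, 15] do not lift. The next two sections contain the main results.

**The number of instruments.** In Section 4, we characterise three notions of identifiability on a family of process graphs by Hall-type conditions. The following is an informal special case.

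**Theorem 1** (Three thresholds). *For all $n\geq 1$ and $m\ge 0$ there is an acyclic process graph with $n$ treatments, one main outcome, $2n$ side outcomes and $m$ instruments, on which the effect of a treatment on the main outcome has a rational formula*

- *in the static model, if and only if $m\ge1$;*
- *when every link carries at least two lags, if and only if $m>n/2$;*
- *that is valid for all lag structures, if and only if $m\ge n$.*

*In the last case the LF-HTC applies.*

**Observational equivalence.** Section 5 shows that more is lost than a formula.

**Theorem 2** (Equivalent processes). *Let $m=1$ and let $n$ be even. There is a time series graph of order one with a non-empty open set of parameters for which the following holds. At least $\binom n{n/2}$ stable SVAR processes, of possibly higher order, have the given process graph and the given observed law. Any two of them disagree on the sign of a contemporaneous treatment effect.*

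The mechanism is that a real number is determined by its modulus up to a sign, whereas a complex number retains a phase. The underlying sign ambiguity is that of a triangle of missing bidirected edges [16, 15]. Our graphs encode an affine phase retrieval problem, and the factor two between the real and complex cases is familiar from that subject [2, 5]. All-pass filters, which we use in Section 5, are a classical source of non-identifiability in vector autoregressions [10].

## 2. Preliminaries

We follow [14]. Throughout, $G=(V,D)$ is an acyclic process graph with observed processes $O$ and latent processes $L=V\setminus O$. No latent process has a parent. A time series graph $\mathcal G\in\mathcal T(G)$ assigns to each link a non-empty finite set of lags $k\ge0$. It assigns to each process a finite, possibly empty, set of auto-lags $k\ge1$. An SVAR process on $\mathcal G$ satisfies
$$\mathbb X_w(t)=\sum_{v,k}\phi_{v,w}(k)\,\mathbb X_v(t-k)+\eta_w(t),$$
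where the $\eta_w$ are independent Gaussian white noises with variances $\omega_w>0$. As in [14], *stable* parameters are those with
$$\sum_k|\phi_{v,v}(k)|<1\quad(v\in V),\qquad \sum_{v,w\in O}\sum_k|\phi_{v,w}(k)|<1. \tag{1}$$
A property is *generic* if it holds outside a proper algebraic set.

### 2.1. The spectrum and the complex model

Write $\varphi_{v,w}(z)=\sum_k\phi_{v,w}(k)z^k$ and $f_w=1-\varphi_{w,w}$. For $r\in\mathbb R(z)$ put $r^*(z)=r(1/z)$. On the unit circle $S^1$ this is complex conjugation, which we also denote by $*$. The link functions and internal spectra are
$$h_{v,w}=\frac{\varphi_{v,w}}{f_w},\qquad \mathcal S^{\mathrm I}_w=\frac{\omega_w}{f_wf_w^*}.$$

Let $\Theta=\mathbb C^D\times\mathbb R_{>0}^V$, and let $\Theta_{\mathbb R}$ be its set of real points. For $\theta=(h,\nu)\in\Theta$, arrange $h$ in a matrix $H$ and define
$$\Sigma(\theta)=\big[(I-H)^{-\top}\operatorname{diag}(\nu)\,(I-H^*)^{-1}\big]_{O,O}, \tag{2}$$
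with entrywise conjugation. This is the observed covariance $(\mathbb E[X_vX_w^*])$ of the *complex model* $X=H^\top X+\eta$, whose noise terms are uncorrelated with variances $\nu$. By acyclicity it is polynomial in $h,h^*,\nu$.

The observed spectrum $\mathcal S$ of an SVAR process satisfies [13, 14]
$$\mathcal S(\zeta)=\Sigma(\theta(\zeta)),\qquad \theta(\zeta)=\big(h(\zeta),\mathcal S^{\mathrm I}(\zeta)\big),\qquad \zeta\in S^1 .$$

### 2.2. Identification formulas

Let $\mathcal G^0$ be the time series graph in which every link has only lag zero and there are no auto-lags. Call $\mathcal G$ *rich* if every link, including those leaving latent processes, carries at least two lags.

**Definition 1.** A *formula* is a pair $(P,Q)$ of real polynomials in the entries of an $O\times O$ matrix. It *identifies* a link $e$ between observed processes on $\mathcal G$ if, for generic stable parameters, $Q(\mathcal S)\ne0$ and $h_e=P(\mathcal S)/Q(\mathcal S)$ in $\mathbb R(z)$. The link is

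- *statically identifiable* if some formula identifies it on $\mathcal G^0$;
- *dynamically identifiable* if some formula identifies it on a rich time series graph;
- *rationally identifiable* if one formula identifies it on every $\mathcal G\in\mathcal T(G)$.

The first notion is the usual rational identifiability in a linear SCM. The third is the notion of [14, Section 5]. Formulas have access to conjugates, since $\mathcal S_{v,w}^*=\mathcal S_{w,v}$.

## 3. An algebraic characterisation of rational identifiability

### 3.1. Two lag structures suffice

Consider the identity
$$Q(\Sigma(\theta))\,h_e=P(\Sigma(\theta)). \tag{3}$$

**Theorem 3.** *Let $(P,Q)$ be a formula.*

1. *It identifies $e$ on $\mathcal G^0$ if and only if (3) holds on $\Theta_{\mathbb R}$ and $Q\circ\Sigma\not\equiv0$ on $\Theta_{\mathbb R}$.*
2. *It identifies $e$ on a given rich graph if and only if (3) holds on $\Theta$ and $Q\circ\Sigma\not\equiv0$ on $\Theta$.*
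3. *It identifies $e$ on every $\mathcal G\in\mathcal T(G)$ if and only if (3) holds on $\Theta$ and $Q\circ\Sigma\not\equiv0$ on $\Theta_{\mathbb R}$.*

*Proof.* Fix $\mathcal G$ and $\zeta\in S^1$. If the auto-lag coefficients are zero, then $\theta(\zeta)$ is a linear function of the remaining parameters. For $\zeta=1$, the stable parameters therefore produce a non-empty open subset of $\Theta_{\mathbb R}$. If $\mathcal G$ is rich and no positive power of $\zeta$ is real, they produce a non-empty open subset of $\Theta$, because any two distinct powers of $\zeta$ span $\mathbb C$ over $\mathbb R$.

If the formula identifies $e$ on $\mathcal G$, then by continuity (3) holds at $\theta(\zeta)$ for all stable parameters. A polynomial identity on an open set holds everywhere. This gives the necessity of (3) in statements 1 and 2, and the necessity of the conditions on $Q$ is clear. Necessity in statement 3 follows from these two cases.

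Conversely, (3) gives $Q(\mathcal S)h_e=P(\mathcal S)$ at every frequency. The parameters with $Q(\mathcal S)=0$ in $\mathbb R(z)$ form an algebraic set. This set is proper, because $Q\circ\Sigma$ does not vanish identically on the relevant open set from the first paragraph. ∎

Thus a formula that works on $\mathcal G^0$ and on one rich graph works on all graphs. Also, dynamic identifiability does not depend on the choice of rich graph.

**Remark 1.** Formulas with coefficients in $\mathbb R(z)$ identify no further links. Clear denominators and write $P=\sum_kz^kP_k$ and $Q=\sum_kz^kQ_k$. The argument above applies to infinitely many $\zeta$, so every pair $(P_k,Q_k)$ satisfies (3). One of these pairs also satisfies the condition on $Q$.

Statement 3 asks for a formula that is valid in the complex model and regular at generic real points. Such a formula must detect imaginary perturbations, which the static model does not have.

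**Corollary 1** (Phase test). *Let $e$ be rationally identifiable and let $(h,\nu)\in\Theta_{\mathbb R}$ be generic. If $\xi\in\mathbb R^D$ satisfies $\frac{d}{ds}\Sigma(h+\mathrm is\xi,\nu)\big|_{s=0}=0$, then $\xi_e=0$.*

*Proof.* We have $h_e=(P/Q)\circ\Sigma$ on a neighbourhood of $(h,\nu)$ in $\Theta$. Apply the chain rule. ∎

### 3.2. Static and dynamic identifiability

Treat $h,h^*,\nu$ as independent indeterminates. Let $\mathbb F=\mathbb R(h,h^*,\nu)$, and let $\mathbb K$ be the subfield generated over $\mathbb R$ by the entries of $\Sigma$. This subfield is closed under $*$. By Theorem 3, $e$ is dynamically identifiable if and only if $h_e\in\mathbb K$. The same holds for static identifiability if we set $h^*=h$ in both fields.

We use the following standard fact about fields of characteristic zero.

**Lemma 1.** *An element of $\mathbb F$ lies in $\mathbb K$ if it is fixed by every $\mathbb K$-automorphism of an algebraic closure of $\mathbb F$.*

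**Example 1** (A tree on which lifting fails). Let $O=\{0,\dots,5\}$, with links $0\to1,2,3$ and $3\to4,5$. The six pairs inside the triangles $\{1,2,3\}$ and $\{3,4,5\}$ are unconfounded. Each of the other nine pairs has its own latent parent. We claim that all five links are statically identifiable and that none is rationally identifiable.

Write $i^-$ for the observed parent of $i$, and $h_i$ for the coefficient of $i^-\to i$. For real $\theta$ put $e_0=X_0$ and $e_i=X_i-h_iX_{i^-}$. Let $E_{ij}=\operatorname{Cov}(e_i,e_j)$ and $a_{ij}=\operatorname{Cov}(e_i,X_{j^-})$. In the first triangle $a_{ij}=E_{i0}$. In the second,
$$a_{34}=a_{35}=\rho:=E_{33}+h_3E_{30},\qquad a_{43}=E_{40},\quad a_{53}=E_{50},\qquad a_{45}=h_3E_{40},\quad a_{54}=h_3E_{50}.$$

For the static claim we use the linearisation of [15], which also guided our choice of graph. Let $\sigma$ be a $\mathbb K$-automorphism and put $d_i=\sigma(h_i)-h_i$. For an unconfounded pair, express the identity $E_{ij}=0$ through $\Sigma,h_i,h_j$ and apply $\sigma$. This gives
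$$a_{ij}d_j+a_{ji}d_i=\Sigma_{i^-,j^-}\,d_id_j .$$
If one $d_i$ vanishes, then all do. Otherwise we divide by $d_id_j$ and solve the linear equations in the $1/d_i$ on each triangle. The two triangles give, respectively,
$$\frac1{d_3}=\frac{E_{00}}{2E_{30}},\qquad \frac1{d_3}=\frac{h_3^2E_{00}-E_{33}}{2h_3\rho}.$$
These agree only if $E_{33}(h_3E_{00}+E_{30})$ is the zero polynomial, which it is not. So all $d_i$ vanish and Lemma 1 applies.

For the phase test, put $\xi_i=E_{i0}$ for $i=1,2,3$ and $\xi_i=E_{i0}E_{30}/\rho$ for $i=4,5$. Move each $h_i$ in the direction $\mathrm i\xi_i$. Then $\Sigma$ is stationary provided that each $E_{ij}$ moves with velocity $\mathrm i(\xi_ja_{ij}-\xi_ia_{ji})$, where we set $\xi_0=a_{i0}=0$. This velocity is zero on the diagonal and on the six unconfounded pairs. For each of the other nine pairs, it is produced by an imaginary perturbation of one coefficient of their latent parent. Such a perturbation changes no other entry of $E$ to first order. Since $\xi_1,\dots,\xi_5$ are generically non-zero, Corollary 1 proves the claim.

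Lags can also help. The next example uses the reality constraint of a dynamic one-factor model with three variables, cf. [1].

**Example 2** (Dynamic but not static). Let $O=\{x,y,a_1,b_1,a_2,b_2\}$, with the single observed link $x\to y$ and coefficient $h$. Add latent processes $l_0\to x,y$ and, for $k=1,2$, $l_k\to y,a_k,b_k$ and $l_k'\to x,a_k$. In the complex model,
$$(\Sigma_{y,a_k}-h\Sigma_{x,a_k})\,\Sigma_{a_k,b_k}\Sigma_{b_k,y}=\nu_{l_k}^3\,|h_{l_k,y}h_{l_k,a_k}h_{l_k,b_k}|^2$$
is real. Write the left side as $M_k-hK_k$. Then $hK_k-h^*K_k^*=M_k-M_k^*$ for $k=1,2$. The determinant of this linear system in $(h,h^*)$ is not identically zero, because the phase of $h_{l_1',x}$ rotates $K_1$ and leaves $K_2$ fixed. So the link is dynamically identifiable.

In the static model with non-zero coefficients, change $h$ slightly and keep $\Sigma$ fixed. Among the error covariances, this affects only those of $y$ with $x$, $a_1$, $a_2$ and itself. The first is matched by adjusting $h_{l_0,y}$. The covariance with $a_k$ is matched by multiplying $h_{l_k,y},h_{l_k,a_k},h_{l_k,b_k}$ by $r_k,r_k,1/r_k$, for a suitable $r_k$ near $1$. The noise variances absorb the changes on the diagonal. So the link is not statically identifiable.

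## 4. The number of instruments

### 4.1. A family of process graphs

Fix $B\subset[m]\times[n]$. For $J\subset[n]$, let $N(J)$ be the set of $k$ such that $(k,j)\in B$ for some $j\in J$.

**Definition 2.** The observed processes of $G_B$ are instruments $w_1,\dots,w_m$, treatments $x_1,\dots,x_n$, a main outcome $y$, and side outcomes $u_j,v_j$ for $j\in[n]$. Put $C_j=\{y,u_j,v_j\}$. The links are:

- $w_k\to x_j,u_j,v_j$ for $(k,j)\in B$;
- $x_j\to o$ for $o\in C_j$;
- $x_j\leftarrow l_{jo}\to o$ for $o\in C_j$, with a separate latent process $l_{jo}$ for each pair $(j,o)$;
- $l_o\to o$ for every outcome $o$, with a latent process $l_o$ that has no other child.

The processes $l_o$ only add noise to the outcomes and are not needed before Section 5.

For $\theta\in\Theta$, set $h_{v,w}=0$ for absent links and $c_{jo}=0$ for $o\notin C_j$. Define
$$
\begin{aligned}
\gamma_{kj}&=h_{w_k,x_j}, &
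s_j&=\nu_{x_j}+\sum_{o\in C_j}\nu_{l_{jo}}|h_{l_{jo},x_j}|^2,\\
c_{jo}&=\nu_{l_{jo}}h_{l_{jo},o}\,h^*_{l_{jo},x_j}/s_j, &
s_o&=\nu_o+\nu_{l_o}|h_{l_o,o}|^2+\sum_{j:\,o\in C_j}\nu_{l_{jo}}|h_{l_{jo},o}|^2,\\
b_{jo}&=h_{x_j,o}+c_{jo}, &
\pi_{ko}&=h_{w_k,o}+\sum_j\gamma_{kj}h_{x_j,o},
\end{aligned}
$$
and, for outcomes $o,o'$,
$$R_{o,o'}=1_{\{o=o'\}}s_o-\sum_js_jc_{jo}c_{jo'}^*.$$
Thus $c_{jo}$ is the confounding bias of the regression coefficient $b_{jo}$. We call $\big((\nu_{w_k}),\gamma,(s_j),b,\pi,R\big)$ the *regression data*.

**Lemma 2.** *The matrix $\Sigma$ is a polynomial function of the regression data and their conjugates. Conversely, the regression data are rational functions of $\Sigma$, obtained by dividing only by the positive quantities $\nu_{w_k}$ and $s_j$.*

*Proof.* Let $e_j$ and $e_o$ be what remains of $X_{x_j}$ and $X_o$ after subtracting the direct contributions of their observed parents. The $e_j$ are mutually uncorrelated with variances $s_j$. The $e_o$ are mutually uncorrelated with variances $s_o$. Moreover $\mathbb E[e_oe_j^*]=s_jc_{jo}$. Hence the variables $r_o=e_o-\sum_jc_{jo}e_j$ have covariance $R$ and are uncorrelated with all $e_j$ and all instruments. Both claims now follow from the orthogonal decompositions
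$$X_{x_j}=\sum_k\gamma_{kj}X_{w_k}+e_j,\qquad X_o=\sum_k\pi_{ko}X_{w_k}+\sum_jb_{jo}e_j+r_o .\qquad∎$$

Abbreviate $c_j=c_{jy}$. Two distinct outcomes in $C_j$ share no treatment other than $x_j$, and no instrument has a link to $y$. Therefore
$$c_jc_j^*=-\frac{R_{y,u_j}R_{v_j,y}}{s_jR_{v_j,u_j}},\qquad \sum_j\gamma_{kj}c_j=\sum_j\gamma_{kj}b_{jy}-\pi_{ky}. \tag{4}$$
So the side outcomes reveal the modulus of each bias, and each instrument reveals one linear combination of the biases. Once the $c_j$ are known, all remaining links between observed processes follow from
$$c_{jo}=-\frac{R_{o,y}}{s_jc_j^*}\ \ (o=u_j,v_j),\qquad h_{x_j,o}=b_{jo}-c_{jo},\qquad h_{w_k,o}=\pi_{ko}-\sum_j\gamma_{kj}h_{x_j,o}. \tag{5}$$

### 4.2. Rotating the biases

For $t\in(S^1)^n$, define $\theta^t$ by the following replacements, leaving all other coordinates of $\theta$ unchanged:
$$
\begin{aligned}
h_{l_{jo},o}&\mapsto t_jh_{l_{jo},o} &&(o\in C_j),\\
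h_{x_j,o}&\mapsto h_{x_j,o}+(1-t_j)c_{jo} &&(o\in C_j),\\
h_{w_k,o}&\mapsto h_{w_k,o}-\gamma_{kj}(1-t_j)c_{jo} &&(o=u_j,v_j).
\end{aligned}\tag{6}
$$

**Lemma 3.** *Put $F_k(t)=\sum_j\gamma_{kj}c_jt_j$. Then $\Sigma(\theta^t)=\Gamma(F(t))$ for a smooth map $\Gamma$ on $\mathbb C^m$ that depends only on $\theta$. In particular, $F(t)=F(\mathbf 1)$ implies $\Sigma(\theta^t)=\Sigma(\theta)$.*

*Proof.* The replacement turns $c_{jo}$ into $t_jc_{jo}$ and fixes $s_j$ and $s_o$. By their definitions, $b$, $R$ and the $\pi_{ko}$ with $o\neq y$ are unchanged. The only regression data that move are the $\pi_{ky}$, which become $\pi_{ky}+F_k(\mathbf 1)-F_k(t)$. Now use Lemma 2. ∎

**Example 3.** With one instrument, we know the lengths of the numbers $\gamma_{1j}c_j$ and their sum. On the real line, this generically determines them. In the complex plane they form a polygon with one fixed side. For $n=2$ the polygon can be reflected, and for $n\ge3$ it generically flexes.

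### 4.3. The three thresholds

**Theorem 4** (Hall-type conditions). *The links $x_1\to y,\dots,x_n\to y$ of $G_B$ are all*

(a) *statically identifiable if and only if $|N(J)|\ge1$ for every non-empty $J\subset[n]$;*

(b) *dynamically identifiable if and only if $|N(J)|>|J|/2$ for every non-empty $J\subset[n]$;*

(c) *rationally identifiable if and only if $|N(J)|\ge|J|$ for every $J\subset[n]$.*

*In each case, the condition gives the same property for all links between observed processes. Under the condition in (c), the LF-HTC certifies all these links.*

*Proof.* **Sufficiency in (a) and (b).** By (5) it suffices to show that every $c_j$ lies in $\mathbb K$. Let $\sigma$ be a $\mathbb K$-automorphism as in Lemma 1, and put $t_j=\sigma(c_j)/c_j$. By Lemma 2 and (4), $\sigma$ fixes $\gamma_{kj}$, $c_jc_j^*$ and $\sum_j\gamma_{kj}c_j$, together with their conjugates. Hence $\sigma(c_j^*)=c_j^*/t_j$, and for every $k$,
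$$\sum_j\gamma_{kj}c_j(t_j-1)=0,\qquad \sum_j\gamma_{kj}^*c_j^*(t_j^{-1}-1)=0. \tag{7}$$
We must show that $J=\{j:t_j\ne1\}$ is empty.

In the static case $c_j^*=c_j$, so $t_j=\pm1$. The elements $\gamma_{kj}c_j$ with $(k,j)\in B$ are linearly independent over $\mathbb Q$. So (7) forces $N(J)=\emptyset$, and the condition in (a) gives $J=\emptyset$.

In the dynamic case, let $\mathbb L=\mathbb R(c_j,c_j^*:j\in[n])$. The $2|B|$ indeterminates $\gamma_{kj},\gamma_{kj}^*$ do not occur in the $c_j$ or $c_j^*$, so they are algebraically independent over $\mathbb L$. For each $k\in N(J)$, equations (7) express one $\gamma_{kj}$ and one $\gamma_{kj}^*$ through the others with the same $k$, with coefficients in $\mathbb L(t_j:j\in J)$. Counting the transcendence degree of $\mathbb L(t,\gamma,\gamma^*)$ over $\mathbb L$ gives
$$2|B|\le |J|+2|B|-2|N(J)| .$$
The condition in (b) therefore gives $J=\emptyset$.

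**Sufficiency in (c).** Hall's marriage theorem gives an injection $j\mapsto k(j)$ with $(k(j),j)\in B$. The determinant of $(\gamma_{k(j),j'})_{j,j'}$ is then a non-zero polynomial. So the linear equations in (4) can be solved for the $c_j$, and (5) gives the links. No divisor in this computation vanishes identically on $\Theta_{\mathbb R}$, so Theorem 3 applies.

The LF-HTC, in the notation of [14, Section 5], is met by triples $(Y,\emptyset,\emptyset)$ in the following order.

1. For $x_j$, take $Y=\mathrm{pa}_O(x_j)$ with trivial half-treks.
2. For $y$, take $Y=\{w_{k(j)}:j\in[n]\}$ with the half-treks $w_{k(j)}\to x_j$.
3. For $u_j$ or $v_j$, take $Y=\mathrm{pa}_O(x_j)\cup\{y\}$, with trivial half-treks at the instruments and the half-trek $y\leftarrow l_{jy}\to x_j$.

Each system has no sided intersection, and $Y$ shares no latent parent with the target. The only member of any $Y$ that has incoming links is $y$ in step 3, and its links are identified in step 2.

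**Necessity in (a).** Suppose $N(\{j\})=\emptyset$. Take $t_j=-1$ and all other coordinates of $t$ equal to $1$. For real $\theta$, the point $\theta^t$ is real, has the same covariance, and changes $h_{x_j,y}$ by $2c_j$. Then (3) implies $c_j\cdot Q\circ\Sigma\equiv0$ on $\Theta_{\mathbb R}$. Hence $Q\circ\Sigma\equiv0$ there, and no static formula exists.

**Necessity in (b) and (c).** Let $(P_j,Q_j)$ be formulas for the links $x_j\to y$. By Theorem 3 they satisfy (3) on $\Theta$. Choose $\theta$ with $Q_j(\Sigma(\theta))\ne0$ and $c_j\neq0$ for all $j$. In case (c), we can and do choose $\theta$ real.

Fix a non-empty $J$ and set $t_j=1$ for $j\notin J$. Only the coordinates of $F$ in $N(J)$ then vary, so we regard $F$ as a map
$$F:(S^1)^J\longrightarrow\mathbb C^{N(J)} .$$
Whenever $F(t)$ is close to $F(\mathbf 1)$, the identity (3) at $\theta^t$, together with (6) and Lemma 3, gives
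$$t_j=1+\frac1{c_j}\Big(h_{x_j,y}-\frac{P_j}{Q_j}\big(\Gamma(F(t))\big)\Big),\qquad j\in J.$$
The right side is a smooth function of $F(t)$. Consequently $\mathbf 1$ is the only preimage of $F(\mathbf 1)$, and the differential of $F$ at $\mathbf 1$ is injective. In particular, $|J|\le2|N(J)|$.

Suppose that $|J|=2|N(J)|$. Then $F(\mathbf 1)$ is a regular value with exactly one preimage. For a smooth map from a closed manifold to a connected manifold of the same dimension, all regular values have the same number of preimages modulo two [11, §4]. But the image of $F$ is compact, so there are regular values with no preimage. This contradiction proves (b).

In case (c), the differential at $\mathbf 1$ is $\vartheta\mapsto\big(\mathrm i\sum_{j\in J}\gamma_{kj}c_j\vartheta_j\big)_k$ for $\vartheta\in\mathbb R^J$. As $\theta$ is real, its image lies in $\mathrm i\mathbb R^{N(J)}$. Injectivity gives $|J|\le|N(J)|$. ∎

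Theorem 1 is the case $B=[m]\times[n]$. There the treatments are interchangeable, so below a threshold none of the links $x_j\to y$ has the property in question.

**Remark 2.** Rational identifiability implies both static and dynamic identifiability. Neither of these two implies the other, as shown by $(m,n)=(1,2)$ and by Example 2. The case $(m,n)=(2,3)$ shows that even together they do not imply rational identifiability.

## 5. Observationally equivalent processes

Lemma 3 works one frequency at a time. To obtain a second SVAR process, the phases must form rational functions of $z$ that keep all link functions causal and stable. We achieve this by reflecting part of the polygon in Example 3.

Let $n$ be even, and let $G=G_B$ with a single instrument $w$ and $B=\{1\}\times[n]$. By Theorem 4(a), all links between observed processes are statically identifiable. For $p\ge1$, define $\mathcal G_p\in\mathcal T(G)$ as follows:

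- every link between observed processes has lags $0,\dots,p$;
- every observed process has auto-lags $1,\dots,p$;
- the latent processes have no auto-lags and act at lag zero only.

The observed process is then an ordinary vector autoregression with correlated errors. Put $\epsilon_j=1$ for $j\le n/2$ and $\epsilon_j=-1$ otherwise. Call $J\subset[n]$ *balanced* if $\sum_{j\in J}\epsilon_j=0$. There are $\sum_i\binom{n/2}{i}^2=\binom n{n/2}$ balanced sets.

**Theorem 5** (Equivalent processes). *There is a non-empty open set $U$ of stable parameters of $\mathcal G_p$ with the following property. For every parameter in $U$ and every balanced $J$, there is a stable SVAR process with process graph $G$ and order at most $(n+2)p$ such that:*

1. *its observed processes have the same law as under the given parameter;*
2. *its contemporaneous effect of $x_j$ on $y$ is positive for $j\in J$ and negative for $j\notin J$.*

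*Proof.* For $J=\emptyset$ we will use the given process, so assume that $J$ is non-empty. We construct the new process first and choose $U$ afterwards.

**The phases.** Let $\alpha_{jo}$ and $\beta_{jo}$ be the coefficients of $l_{jo}$ on $x_j$ and on $o$. Evaluating the quantities of Section 4.1 at $\theta(z)$ gives
$$c_{jo}=\kappa_{jo}\frac{f_{x_j}}{f_o},\qquad \kappa_{jo}=\frac{\alpha_{jo}\beta_{jo}\,\omega_{l_{jo}}}{\omega_{x_j}+\sum_{o'\in C_j}\alpha_{jo'}^2\,\omega_{l_{jo'}}}\in\mathbb R .$$
Hence $\gamma_{1j}c_j=a_j/f_y$, where $a_j=\kappa_{jy}\varphi_{w,x_j}$ is a polynomial of degree at most $p$. Put
$$A=\sum_{j\in J}a_j,\qquad t_j=\frac{a_j^*A}{a_jA^*}\quad(j\in J),\qquad t_j=1\quad(j\notin J).$$
Then $t_jt_j^*=1$ and $\sum_{j\in J}a_jt_j=A$. By Lemma 3, rotating by $t$ preserves the spectrum at every frequency where $t$ is defined.

**The new coefficients.** Let $q$ be the polynomial $z^pA^*\prod_{j\in J}a_j$, normalised so that $q(0)=1$. Our choice of $U$ will ensure that this normalisation is possible and that $q$ has no zero on $S^1$. Both $q$ and every $qt_j$ are polynomials of degree at most $(n+1)p$.

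We change only the structural equations of the outcomes, by setting
$$
\begin{aligned}
f_o'&=qf_o,\\
\varphi'_{l_{jo},o}&=qt_j\beta_{jo},\\
\varphi'_{x_j,o}&=q\varphi_{x_j,o}+(q-qt_j)\kappa_{jo}f_{x_j},\\
\varphi'_{w,o}&=q\varphi_{w,o}-(q-qt_j)\kappa_{jo}\varphi_{w,x_j}\qquad(o=u_j,v_j).
\end{aligned}\tag{8}
$$
These are polynomials of degree at most $(n+2)p$, and $f_o'(0)=1$. Dividing by $f_o'$ shows that the new link functions are those of (6).

The factor $q$ also alters the internal spectrum of $o$, and we compensate for this through $l_o$. Let $\tau_o=\omega_o+\omega_{l_o}\phi_{l_o,o}(0)^2$, and choose $0<\omega_o'<\tau_o\min_{S^1}|q|^2$. By the Fejér–Riesz theorem, a real Laurent polynomial of degree $d$ that is positive on $S^1$ equals $gg^*$ for a real polynomial $g$ of degree at most $d$. So there is a polynomial $\varphi'_{l_o,o}\neq0$ of degree at most $\deg q$ with
$$\omega_o'+\omega_{l_o}\varphi'_{l_o,o}\,(\varphi'_{l_o,o})^*=\tau_o\,qq^* .$$
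At every frequency, the sum $\nu_o+\nu_{l_o}|h_{l_o,o}|^2$ then keeps its old value $\tau_o/|f_o|^2$. These quantities enter the regression data only through this sum. Hence the observed spectrum is unchanged, and so is the law of the centred Gaussian observed process.

**The open set.** For small $\delta>0$, consider the following base parameter. All variances, all $\alpha_{jo}$ and all $\phi_{l_o,o}(0)$ equal $1$. All auto-lag coefficients vanish, and
$$\beta_{jo}=4\delta,\qquad \varphi_{w,x_j}=\delta(\epsilon_j+\delta z^p),\qquad \varphi_{x_j,o}=-\delta/2,\qquad \varphi_{w,u_j}=\varphi_{w,v_j}=\delta .$$
Then $\kappa_{jo}=\delta$. Since $J$ is balanced, $A=|J|\delta^3z^p$, so that $z^pA^*$ is a non-zero constant. It follows that
$$q=\prod_{j\in J}(1+\epsilon_j\delta z^p),\qquad t_j=z^p\,\frac{z^p+\epsilon_j\delta}{1+\epsilon_j\delta z^p}\quad(j\in J).$$

As $\delta\to0$, the polynomial $q$ tends to $1$ and the polynomials $qt_j$ stay bounded. So every coefficient that occurs in (1) tends to zero, for both the old and the new process. Fix $\delta$ so small that, for every balanced $J$, both processes satisfy (1) and $q$ has no zero on $S^1$.

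For $j\in J$ we have $t_j(0)=0$. By (8), the new contemporaneous effect of $x_j$ on $y$ is therefore $\delta/2$ for $j\in J$. It is $-\delta/2$ for $j\notin J$. No link polynomial vanishes, so the process graph is exactly $G$.

Near the base parameter, the coefficients of $q$ and $qt_j$ depend continuously on the parameters, because the normalising constant of $q$ is non-zero. All the conditions just verified are open, and there are finitely many sets $J$. They therefore hold on a neighbourhood $U$ of the base parameter. ∎

Theorem 2 is the case $p=1$.

**Remark 3.** Theorem 5 concerns what the process graph alone determines. The competing processes have lagged latent effects and specially chosen coefficients. If the time series graph is known to be $\mathcal G_p$, they are excluded and the effects are generically identifiable. Indeed, the covariance of the innovations is then that of the static model with the lag-zero coefficients. Theorem 4(a) recovers these coefficients on the links between observed processes, and the reduced-form autoregression yields the lagged ones.

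## 6. Discussion

The identification theorem of [14] cannot be extended to all statically identifiable effects. On the graphs $G_B$ it is already complete, in the sense that the LF-HTC certifies all links whenever they are all rationally identifiable. The static model can manage with one instrument where the process graph needs $n$. If every link is known to carry at least two lags, rational formulas need exactly $\lfloor n/2\rfloor+1$ instruments on the graphs of Theorem 1.

A static criterion therefore has to be checked before it is used on a process graph. Theorem 3 says exactly what to check, and Corollary 1 gives a necessary condition that involves only linear algebra. Every failure of lifting found here already violates that condition, which leaves the following problem open.

**Question 1.** Is every statically identifiable link that passes the phase test rationally identifiable?

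## References

[1] B. D. O. Anderson and M. Deistler. Dynamic errors-in-variables systems with three variables. *Automatica* 23, 1987.

[2] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[3] R. F. Barber, M. Drton, N. Sturma and L. Weihs. Half-trek criterion for identifiability of latent variable models. *Ann. Statist.* 50, 2022.

[4] R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40, 2012.

[5] B. Gao, Q. Sun, Y. Wang and Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. *Adv. in Appl. Math.* 93, 2018.

[6] A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. *AAAI*, 2024.

[7] T. Hochsprung, J. Runge and A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076.

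[8] T. Hochsprung, N. Sturma, J. Runge, M. Drton and A. Gerhardus. Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

[9] B. Hollering, P. Misra and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

[10] M. Lippi and L. Reichlin. VAR analysis, nonfundamental representations, Blaschke matrices. *J. Econometrics* 63, 1994.

[11] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[12] N.-D. Reiter. $P$-stationary structural equation modeling: Causal effect identification under temporally incomplete observations. arXiv:2611.02252.

[13] N.-D. Reiter, A. Gerhardus, J. Wahl and J. Runge. Causal inference on process graphs, Part I: The structural equation process representation. arXiv:2305.11561.

[14] N.-D. Reiter, J. Wahl, A. Gerhardus and J. Runge. Causal inference on process graphs, Part II: Causal structure and effect identification. arXiv:2406.17422.

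[15] B. van der Zander. Generic identification in tree-shaped structural causal models: A complete graphical criterion. arXiv:2612.49087.

[16] B. van der Zander, M. Wienöbst, M. Bläser and M. Liśkiewicz. Identification in tree-shaped linear structural causal models. *AISTATS*, 2022.
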